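\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{define}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\def\R{{\mathbb{R}}}
\def\E{{\mathbb{E}}}
\def\PP{{\mathbb{P}}}
\def\F{{\mathcal{F}}}
\def\G{{\mathcal{G}}}
\def\one{{\mathbf{1}}}
\DeclareMathOperator{\Relu}{Relu}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\rob}{rob}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{A Zero-One Law for the Volume of Adversarial Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Adversarial parameters are perturbed weights that keep a neural network accurate and destroy its robustness. We ask what fraction of a box around the trained weights they occupy. Let the first weight matrix be uniform in a cube with arbitrary center and radius, and let the rest of the network be arbitrary. For a sample in $[0,1]^n$ with norm of order $\sqrt n$, we prove the following zero-one law. Either a random point of its $L_\infty$ ball of radius $\epsilon$ is misclassified with probability at most $e^{-c\epsilon^2n}$, or all but a fraction $e^{-c\epsilon^2n}$ of the networks in the cube misclassify some point of that ball. Hence a growing cube cannot begin to lose accuracy without first being almost filled by adversarial parameters. The law holds for every depth, every activation function and widths up to $e^{cn}$, and it extends to relative perturbations of dense matrices. The order of the exponent is optimal, and the law is false if the cube is replaced by its vertices. For two classes of networks we give explicit radii at which almost every perturbation keeps the accuracy and leaves exponentially small adversarial accuracy.

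\vskip10pt\noindent
{\bf Keywords}. Adversarial parameters, random weight perturbation, adversarial accuracy, zero-one law, isoperimetry.
\end{abstract}

\section{Introduction}

A deep neural network (DNN) can be attacked through its input \cite{Sz} or through its weights \cite{Liu}. The adversarial parameter attack of Yu, Wang and Gao \cite{YWG} combines the two. The weights are changed slightly, so that normal samples are still classified correctly but acquire adversarial samples. The attacked network then passes an ordinary test.

Yu, Wang and Gao construct such weights from directions orthogonal to the data, and they also find them by training. As a baseline they try random perturbations. These do little harm in their experiments, from which they infer that adversarial parameters are sparse near the trained ones.

This suggests a question. {\em How much of the volume of the perturbation box do adversarial parameters occupy?} If it can be nearly all, then noise in storage or in analog hardware can carry out the attack without any attacker. One might expect that a suitably designed network could divide the box among robust, adversarial and inaccurate parameters in any proportion. We show that for perturbations of a dense first layer it cannot.

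\subsection{Contributions}

Fix a sample $x$ and draw the first weight matrix uniformly from a box. Let $\err(x)$ be the probability that a random point within distance $\epsilon$ of $x$ is misclassified. Let $\rob(x)$ be the probability that no such point is misclassified. The obvious relation is $\rob(x)\le1-\err(x)$. Our main result (Theorem \ref{th-1}) is
$$\min\{\err(x),\rob(x)\}\le e^{-c\epsilon^2k},$$
where $k$ measures the number of input coordinates over which the weight noise is spread. For a cube, $k$ has the order of the input dimension $n$. Nothing is assumed about the center of the box or the later layers.

For example, it is impossible that one percent of the box misclassifies the neighborhood of $x$ while another one percent classifies it robustly. Also, as the box grows, there is a radius at which almost all of it consists of adversarial parameters, unless errors stay exponentially rare at every radius (Corollary \ref{cor-1}).

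We then treat distributions of samples, with explicit radii. Theorem \ref{th-2} covers networks of any depth whose first layer has width $n_1\le c\epsilon^2n$, and this order of the width is optimal. Theorem \ref{th-3} covers wide networks with one hidden layer. For those, Theorem 4.2 of \cite{YWG} gives one perturbation with adversarial accuracy at most $1/2$, provided that the data lie in a proper subspace. We replace the subspace condition by regularity conditions, and obtain adversarial accuracy $e^{-cn}$ for almost every perturbation of size about $1/(n\sqrt{n_1})$.

The proof reveals the columns of the random matrix one block at a time. Each block offers the input adversary a binary choice. We show that this choice enlarges the set of errors by an isoperimetric amount, whatever the later layers compute.

\subsection{Related work}

{\bf Parameter perturbation attacks.}
Besides \cite{YWG}, there are theoretical results on stealth attacks \cite{Ty}, minimal weight perturbations \cite{ET} and undetectable backdoors \cite{BRV}. In all of them an attacker designs the weights. Random parameter noise is studied in \cite{So}, where the question is the complexity of verification. We know of no earlier theorem on the volume of adversarial parameters around a given network.

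{\bf Adversarial samples in random networks.}
Networks with centered Gaussian weights have nearby adversarial samples \cite{DS,BCGT,BBC,MW,DM}. The same holds for trained two-layer networks that retain their initialization orthogonally to the data \cite{MYV}. The closest result is Theorem 3.1 of Daniely \cite{Da}, which allows arbitrary later layers if the activations are odd and the first layer is rotation invariant. Oddness makes both labels equally likely, and invariance permits the use of isoperimetry on the orthogonal group. A box around trained weights has neither symmetry, and in our theorem the wrong label may be exponentially rare. On the other hand, several of these papers find the adversarial sample by gradient steps, and \cite{Da,DM} treat convolutions. We do neither.

{\bf Concentration and noise stability.}
For concentrated data distributions, a small error implies a large adversarial error \cite{Gi,MDM}. Our law has the same form, but the randomness is in the weights and no concentration of the data is needed. For i.i.d.\ Gaussian weight noise, the corresponding question reduces to half-spaces by the noise stability theorems of Isaksson and Mossel \cite{IM} and Neeman \cite{Ne}, which motivated our statement. They do not cover boxes. An invariance principle that only matches moments cannot bridge the gap, because the law fails for random signs (Proposition \ref{pr-1}).

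Our proof adapts four known ideas: the Lipschitz bound behind randomized smoothing \cite{CRK,Sa}, integration by parts with a Stein kernel \cite{St}, the conductance argument of Lov\'asz and Simonovits \cite{LS}, and the use of the reverse Minkowski inequality to tensorize reverse hypercontractivity \cite{MORSS}.

\section{The volume of adversarial parameters}
\label{sec-def}

\subsection{Boxes of parameters}

Consider a classifier with $m\ge2$ labels,
$$\F(y)=\G(W_1y),\qquad y\in[0,1]^n,\quad W_1\in\R^{n_1\times n},$$
where $\G:\R^{n_1}\to\R^m$ is any Borel map. For a DNN, $\G$ contains the first bias, the activations and all later layers. The classifier gives label $l$ to $y$ if $\F_l(y)>\F_j(y)$ for all $j\ne l$. A sample $x$ has a label $l_x$, and we put
$$S(x,\epsilon)=\{y\in[0,1]^n:\|y-x\|_\infty\le\epsilon\}.$$
The {\em adversarial accuracy} over a distribution $D_x$ is the probability that every point of $S(x,\epsilon)$ receives the label $l_x$. Following \cite{YWG}, perturbed weights are {\em adversarial parameters for a sample}, with radius $\epsilon$, if the sample receives its label and some point of its $\epsilon$-ball does not. They are adversarial parameters for $D_x$ if they nearly keep the accuracy and greatly reduce the adversarial accuracy.

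As in the constructions of \cite[Section 4.1]{YWG}, only $W_1$ is perturbed. For a nonnegative matrix $\Delta$, the box $B(\Delta)$ consists of the matrices $W_1+\Delta\circ U$ with $U\in[-1,1]^{n_1\times n}$, where $\circ$ is the entrywise product. We write $\F^U$ for the perturbed classifier and always take $U$ uniform. The {\em cube of radius $\gamma$}, used in the theorems of \cite{YWG}, has $\Delta_{ij}=\gamma$. The {\em box of ratio $\gamma$}, used in their experiments, has $\Delta_{ij}=\gamma|(W_1)_{ij}|$.

\begin{define}
With $y$ uniform in $S(x,\epsilon)$ and independent of $U$, put
\begin{align*}
\err(x)&=\PP_{U,y}(\F^U\text{ does not give label }l_x\text{ to }y),\\
\rob(x)&=\PP_U(\F^U\text{ gives label }l_x\text{ to every point of }S(x,\epsilon)).
\end{align*}
\end{define}

The mean adversarial accuracy over the box is thus $\E_{x\sim D_x}\rob(x)$.

\subsection{Spread boxes}

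The noise entering each neuron has to come from many input coordinates. For a vector $v$, let $v_J$ be its restriction to $J\subset[n]=\{1,\dots,n\}$. Let $\Delta_i$ be the $i$-th row of $\Delta$.

\begin{define}
Let $\lambda\in(0,1]$. The box $B(\Delta)$ is {\em $(k,\lambda)$-spread at $x$} if there are a partition of $[n]$ into $2k$ blocks and numbers $r_i>0$ such that, for every row $i$ and block $J$,
$$\|(\Delta_i\circ x)_J\|_2\ge\lambda r_i,\qquad\|(\Delta_i)_J\|_2\le r_i.$$
\end{define}

This property does not change when $\Delta$ is multiplied by a positive number.

\begin{lemma}
\label{lm-spread}
Let $\theta\in(0,1]$.

\noindent
(1) If $\|x\|_2^2\ge\theta n\ge4$, every cube is $(\lfloor\theta n/4\rfloor,\theta/4)$-spread at $x$, with $r_i=\gamma\sqrt{5/\theta}$.

\noindent
(2) Suppose that every row $w$ of $W_1$ satisfies $\|w\circ x\|_2^2\ge\theta\|w\|_2^2$ and $\|w\|_2^2\ge d\|w\|_\infty^2>0$. Then every ratio box is $(k,\sqrt\theta/2)$-spread at $x$ for $1\le k\le\theta d/(16\ln(8nn_1))$.
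\end{lemma}
\begin{proof}
(1) At least $\theta n/2$ coordinates have $x_j^2\ge\theta/2$. Put one of them in each block and make the block sizes as equal as possible. The sizes are then at most $5/\theta$.

(2) Assign the columns to blocks independently and uniformly. By the Chernoff bounds, each of the inequalities $\|w_J\|_2^2\le\|w\|_2^2/k$ and $\|(w\circ x)_J\|_2^2\ge\theta\|w\|_2^2/(4k)$ fails with probability at most $e^{-\theta d/(16k)}$. There are $4kn_1\le4nn_1$ inequalities, so some assignment satisfies all of them.
\end{proof}

\section{Abundance of adversarial parameters}
\label{sec-t}

\subsection{The zero-one law for a given sample}

The following theorem is proved in section \ref{sec-p1}.

\begin{theorem}
\label{th-1}
For each $\lambda\in(0,1]$ there are $c,C>0$ with the following property. Let $\G$ and $W_1$ be arbitrary, and assume these conditions.
\begin{description}
\item[$C_1$.] The box is $(k,\lambda)$-spread at $x$, with $k\ge2$.
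\item[$C_2$.] $0<\epsilon\le\lambda/2$ and $\epsilon^2k\ge C\ln k$.
\item[$C_3$.] $n_1\le e^{ck}$.
\end{description}
Then $\min\{\err(x),\rob(x)\}\le\delta$, where $\delta=e^{-c\epsilon^2k}$.
\end{theorem}

In particular, if the conditions hold at every sample, the mean adversarial accuracy is at most $\delta+\PP_{x\sim D_x}(\err(x)\le\delta)$. Only samples on which the noisy network is exponentially reliable stay robust.

\begin{cor}
\label{cor-1}
In Theorem \ref{th-1}, suppose that $\G$ is continuous, that $\F$ gives label $l_x$ to all of $S(x,\epsilon)$, and that $\err(x)\ge2\delta$ for $B(\Delta)$. Then there is a $\gamma\in(0,1]$ with the following property. For every $y\in S(x,\epsilon)$ outside a set of relative volume $\sqrt{3\delta}$, at least a fraction $1-\sqrt{3\delta}$ of $B(\gamma\Delta)$ consists of adversarial parameters for the sample $(y,l_x)$, with radius $2\epsilon$.
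\end{cor}
\begin{proof}
The uniform law on $B(\gamma\Delta)$ is continuous in total variation for $\gamma>0$, so $\err(x)$ is continuous in $\gamma$. It tends to $0$ with $\gamma$, by continuity of $\G$ and dominated convergence. Choose $\gamma$ with $\err(x)=2\delta$. Then $\rob(x)\le\delta$. So, with probability at least $1-3\delta$ over $(U,y)$, the point $y$ receives the label $l_x$ and some point of $S(x,\epsilon)\subset S(y,2\epsilon)$ does not. Apply Markov's inequality.
\end{proof}

\subsection{Adversarial parameters for a distribution}

The radius in Corollary \ref{cor-1} depends on the sample and the network, and it need not be small. The next two theorems give explicit radii that work for all samples together. They are proved in section \ref{sec-p2}. In both, the box is the cube of radius $\gamma$, every sample satisfies $\|x\|_2^2\ge\theta n$, and $\epsilon\le\theta/8$.

\begin{theorem}
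\label{th-2}
There are $c,C>0$, depending only on $\theta$, with the following property. Let $\G$ and $W_1$ be arbitrary, and assume these conditions.
\begin{description}
\item[$C_1$.] $n_1\le c\epsilon^2n$ and $\epsilon^2n\ge C\ln n$.
\item[$C_2$.] $\gamma\ge C\rho/(\epsilon n)$, where $\E_{y\in S(x,\epsilon)}\|W_1(y-x')\|_2\le\rho$ for all samples $x,x'$.
\item[$C_3$.] The mean accuracy over the cube exceeds the probability of the most frequent label by more than $e^{-c\epsilon^2n}$.
\end{description}
Then the mean adversarial accuracy over the cube is at most $e^{-c\epsilon^2n}$.
\end{theorem}

Condition $C_3$ asks only that the perturbed networks beat a constant classifier.

\begin{cor}
Assume $C_1$, and let $\rho$ be as in $C_2$. Suppose that, for every sample $x$, the map $\G$ gives label $l_x$ on the Euclidean ball of radius $\mu$ about $W_1x$. Suppose also that every label has probability less than $1-\beta^2-e^{-c\epsilon^2n}$, where $\beta>0$. If
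$$\frac{C\rho}{\epsilon n}\le\gamma\le\frac{\beta\mu}{\sqrt{nn_1}},$$
then all but a fraction $\beta+e^{-c\epsilon^2n/2}$ of the cube has accuracy at least $1-\beta$ and adversarial accuracy at most $e^{-c\epsilon^2n/2}$.
\end{cor}
\begin{proof}
Since $\E\|\gamma Ux\|_2^2\le\gamma^2nn_1$, the mean accuracy is at least $1-\beta^2$. Apply Theorem \ref{th-2} and Markov's inequality.
\end{proof}

For wide networks we take the model of \cite[Section 4.1]{YWG},
$$\F(y)=W_2\Relu(W_1y+b_1)+b_2.$$
Let $\nu(y,s)$ be the number of coordinates of $W_1y+b_1$ in $[-s,s]$.

\begin{theorem}
\label{th-3}
Fix $\theta,\epsilon$ and $A,B,b,\eta>0$. Assume these conditions for every sample $x$.
\begin{description}
\item[$C_1$.] $|\F_i(y)-\F_j(y)|\le A$ for all $i,j$ and $y\in S(x,\epsilon)$.
\item[$C_2$.] The entries of the difference of any two rows of $W_2$ have absolute values in $[1/B,B]$.
\item[$C_3$.] For $y\in S(x,\epsilon)$, at least $\eta n_1$ coordinates of $W_1y+b_1$ exceed $b$.
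\item[$C_4$.] For $s>0$, both $\nu(x,s)$ and $\E_{y\in S(x,\epsilon)}\nu(y,s)$ are at most $B(sn_1+\sqrt{n_1})$.
\end{description}
There are $c,C>0$, depending only on the fixed numbers, such that if $C\le n_1\le e^{cn}$ and
$$\gamma=\frac{t}{\sqrt{nn_1}},\qquad\frac{C}{\sqrt n}\le t\le c,$$
then for every sample $x$ and all $i,j$,
$$\E_U|(\F^U_i-\F^U_j)(x)-(\F_i-\F_j)(x)|\le Ct,\qquad\rob(x)\le e^{-cn}.$$
\end{theorem}

\begin{remark}
Let $m$ be fixed, let the correctly classified samples have margins bounded below, and let $t\to0$. By Markov's inequality, a fraction $1-o(1)$ of the cube then loses $o(1)$ accuracy and has adversarial accuracy at most $e^{-cn/2}$. Conditions $C_1$--$C_3$ are those of \cite[Theorem 4.2]{YWG}, with an upper bound added in $C_2$ and with $C_3$ required on the whole ball. Condition $C_4$ says that the neurons do not accumulate at the kink of $\Relu$. The samples may span $\R^n$.
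\end{remark}

\subsection{Sharpness}

The following examples are verified in section \ref{sec-p3}.

\begin{prop}
\label{pr-1}
There are absolute constants $c,C>0$ such that, for $\epsilon\le c$ and $\epsilon^2n\ge C$, each of the following occurs for some $\G$, some cube, and samples with $\|x\|_2^2\ge n/16$.

\noindent
(1) $\err(x)\ge e^{-C\epsilon^2n}$ and $\rob(x)\ge1-e^{-2\epsilon^2n}$.

\noindent
(2) With $n_1=n+1$ and $U$ uniform on the vertices of the cube, $\err(x)\ge1/3$ and $\rob(x)\ge1/2$.

\noindent
(3) For any given $n_1\ge C\epsilon^2n$, conditions $C_2$ and $C_3$ of Theorem \ref{th-2} hold, and the mean adversarial accuracy is at least $0.9$.
\end{prop}

\begin{remark}
Our results concern independent perturbations of the entries of $W_1$. If other parameters are perturbed too, Theorem \ref{th-1} applies to each slice on which they are fixed. It does not apply to a convolutional first layer, whose weights are shared, so it does not contradict the experiments in \cite{YWG}. The constants are not optimized, and we make no numerical claim for a particular data set.
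\end{remark}

\section{Proofs for the theorems in section \ref{sec-t}}

\subsection{Proof of Theorem \ref{th-1}}
\label{sec-p1}

Write $N=n_1$. The constants $c,C$ depend only on $\lambda$ and may change between occurrences. By $C_2$, we may assume that $k$ is large and $k^{-1/2}\le\epsilon\le1/2$. Dividing row $i$ by $r_i$ and absorbing this factor into $\G$, we take $r_i=1$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Put $I(u)=\varphi(\Phi^{-1}(u))$ and $\bar u=\min\{u,1-u\}$. The function $I$ is concave and is within constant factors of $\bar u\sqrt{\ln(1/\bar u)}$. The function $\ln\Phi$ is concave, and its derivative at $\psi$ lies in $(0,1+|\psi|]$.

A {\em form of norm $\sigma$} is a sum $\sum_ja_jU_j$ with $\|a\|_2=\sigma$, where the $U_j$ are independent and uniform on $[-1,1]$. We use two standard facts.
\begin{description}
\item[(F1)] A form of norm $\sigma>0$ has an even log-concave density bounded by $\sqrt3/\sigma$ (see \cite{LV}). By symmetry and the Paley--Zygmund inequality, it exceeds $\sigma/4$ with probability at least $1/10$.
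\item[(F2)] Let the coordinates of $X$ be forms of norm at most $\sigma$ in disjoint sets of variables. Since $2\Phi-1$ is $1$-Lipschitz, $X$ is a $\sigma$-Lipschitz image of a standard Gaussian vector. By Gaussian concentration and isoperimetry \cite{Le}, for $L$-Lipschitz $f$, Borel $A$ and $r>0$,
$$\E e^{t(f(X)-\E f(X))}\le e^{t^2L^2\sigma^2/2},\qquad
\PP({\rm dist}(X,A)<r)\ge\Phi\big(\Phi^{-1}(\PP(X\in A))+r/\sigma\big).$$
\end{description}

We need five lemmas. The first replaces a long sum by a variable with a regular density.

\begin{lemma}
\label{lm-1}
Let $R$ be a sum of between $k$ and $2k$ forms in disjoint variables, with norms in $[\lambda/2,1]$. Its density $f$ satisfies
\begin{equation}
\label{eq-low}
\PP(R\ge z)\ge ce^{-Cz^2/k},\qquad f(z)\ge ck^{-1/2}e^{-Cz^2/k}\qquad(0\le z\le\lambda k/12).
\end{equation}
Moreover, $R$ is within total variation $Ce^{-ck}$ of a variable $\widetilde R$ with density $e^{-V}$, where $V$ is even and $C$-Lipschitz, and $\E e^{tV'(\widetilde R)}\le e^{Ct^2/k}$ for all $t\in\R$.
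\end{lemma}
\begin{proof}
For $j\in[k]$, divide the forms into $j$ groups of at least $k/(2j)$ forms. Applying (F1) to each group gives $\PP(R\ge\lambda\sqrt{jk}/12)\ge10^{-j}$, and the first bound follows. Since $f$ is nonincreasing on $[0,\infty)$, we have $\PP(R\ge z)\le hf(z)+e^{-h^2/(4k)}$ for $h>0$. Taking $h$ to be a large multiple of $\sqrt k+z$ gives the second bound.

Put $V_0=-\ln f$ and $z_0=\lambda k/36$. By \eqref{eq-low} and (F1), $0\le V_0(z)-V_0(0)\le C(1+z^2/k)$ on $[0,3z_0]$. Convexity gives, for $0\le z\le z_0$,
$$0\le V_0'(z)\le\frac{V_0(2z+\sqrt k)-V_0(z)}{z+\sqrt k}\le\frac{C(\sqrt k+z)}{k}.$$
Let $V(z)$ be $V_0(\min\{|z|,z_0\})+(|z|-z_0)_+$ plus a normalizing constant. The total variation distance is at most $\PP(|R|>z_0)+2f(z_0)$. This is at most $Ce^{-ck}$, because $f(z_0)\le\PP(R\ge z_0-1)$. Almost everywhere,
$$\sqrt k\,|V'(z)|\le C\big(1+\min\{|z|,z_0\}/\sqrt k\big),$$
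so $V$ is $C$-Lipschitz. For $0\le s\le z_0/\sqrt k$ we have $\PP(|\widetilde R|\ge s\sqrt k)\le2e^{-s^2/4}+Ce^{-ck}\le Ce^{-cs^2}$. Thus the symmetric variable $\sqrt k\,V'(\widetilde R)$ is subgaussian with constant $C$.
\end{proof}

From now on $R,\widetilde R\in\R^N$ have independent coordinates as in Lemma \ref{lm-1}. By $C_3$, their total variation distance $\tau$ is at most $e^{-ck}$.

Put $\ell=\lceil32/\lambda^2\rceil$. The next four lemmas concern one binary choice of the adversary, between
$$X=Z+P\quad\text{and}\quad X'=Z+P+\epsilon Q,\qquad\text{where }Z=\widetilde R+Y.$$
Here the $Y_i$ are forms of norm at most $\sqrt k$ in disjoint variables. The variables $P_i$ and $Q_i$ are forms in a common group $\xi_i$ of uniform variables, and $\widetilde R,Y,\xi_1,\dots,\xi_N$ are independent. The forms $P_i$, $Q_i$ and $P_i+\epsilon Q_i$ have positive norms at most $\sqrt\ell$. The coefficients of $Q_i$ lie in $[-1,1]$, and their squares sum to at least $8$. Write $\xi=(\xi_1,\dots,\xi_N)$. These assumptions are symmetric in $X$ and $X'$.

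We first show that revealing $\xi$ changes probabilities only slightly.

\begin{lemma}
\label{lm-2}
(1) Let $g:\R^N\to[0,1]$ be Borel, with $0<\E g(\widetilde R)<1$. Then $z\mapsto\Phi^{-1}(\E g(\widetilde R+z))$ is $(C/\sqrt k)$-Lipschitz.

\noindent
(2) For a Borel set $A$, let $u=\PP(X\in A)=\Phi(\psi)$ and $p=\PP(X\in A\mid\xi)=\Phi(\Psi)$. If $0<u<1$, then
\begin{equation}
\label{eq-mgf}
\E e^{t(\Psi-\psi)}\le\exp\big(C(t^2+|t|(1+|\psi|))/k\big)\qquad(t\in\R).
\end{equation}
If $u\ge e^{-k}$, then $\E p^2\le Cu^2$.
\end{lemma}
\begin{proof}
(1) Put $q=\E g(\widetilde R+z)$, which lies in $(0,1)$ because the density is positive. Differentiating the density, the derivative of $q$ in a unit direction $a$ is $\E[g(\widetilde R+z)M]$, where $M=\sum_ia_iV_i'(\widetilde R_i)$. We have $\E M=0$ and $\E e^{tM}\le e^{Ct^2/k}$. By Jensen's inequality for the probability weight $g/q\le1/q$,
$$t\,\E[gM]/q\le\ln(1/q)+Ct^2/k.$$
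Optimizing $t$ gives $|\E[gM]|\le Ck^{-1/2}q\sqrt{\ln(1/q)}$. The same argument applies to $1-g$. So the derivative is at most $Ck^{-1/2}I(q)$ in absolute value, which proves (1).

(2) Apply (1) to $g(z)=\PP(z+Y\in A)$. Then $\Psi$ is a $(C/\sqrt k)$-Lipschitz function of $P$, and (F2) gives $\E e^{t(\Psi-\E\Psi)}\le e^{Ct^2/k}$. With $s=(\ln\Phi)'(\psi)$, concavity gives $p\le ue^{s(\Psi-\psi)}$. Taking expectations yields
$$\E\Psi-\psi\ge-Cs/k\ge-C(1+|\psi|)/k.$$
The complement of $A$ gives the opposite bound, and \eqref{eq-mgf} follows. If $e^{-k}\le u\le1/2$, then $|\psi|\le\sqrt{2k}$ and $\E p^2\le u^2\,\E e^{2s(\Psi-\psi)}\le Cu^2$. For $u>1/2$ the last claim is trivial.
\end{proof}

\begin{lemma}
\label{lm-3}
For every Borel set $A'$, the function $z\mapsto\PP(X'\in A'\mid X=z)$ is $(C/\epsilon)$-Lipschitz.
\end{lemma}
\begin{proof}
Consider one row and omit its index. The density $f$ of $Z$ has a $C$-Lipschitz logarithm, since convolution preserves this property. Given $X=z$, the variables $\xi=(U_j)$ have density $w=f(z-P)/\E f(z-P)$ with respect to the uniform law. It satisfies
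$$w\le Ce^{C|P|},\qquad|\partial_z\ln w|\le C,\qquad\|\nabla_\xi\ln w\|_2\le C.$$
Write $Q=\sum_jq_jU_j$, and define a vector field $v$ on the cube by
$$\Lambda=\sum_jq_j^2(1-U_j^2),\qquad v_j=q_j(1-U_j^2)/\Lambda.$$
Then $v\cdot\nabla Q=1$, $\|v\|_2\le C/\Lambda$, and
$$|\dv v|=\Big|-\frac{2Q}{\Lambda}+\frac{2\sum_jq_j^3U_j(1-U_j^2)}{\Lambda^2}\Big|\le\frac{2|Q|+2}{\Lambda}.$$
The weights $a_j=q_j^2/\|q\|_2^2$ sum to $1$ and are at most $1/8$. By the weighted AM--GM inequality and Jensen's inequality,
\begin{equation}
\label{eq-neg}
\E\Lambda^{-4}\le\prod_j\E(1-U_j^2)^{-4a_j}\le\prod_j\big(\E(1-U_j^2)^{-1/2}\big)^{8a_j}=(\pi/2)^8.
\end{equation}

Let $\chi$ be smooth and bounded, with bounded derivative. Then $\chi'(z+\epsilon Q)=\epsilon^{-1}v\cdot\nabla_\xi[\chi(z+\epsilon Q)]$, and $v_j$ vanishes on the faces $U_j=\pm1$. Integration by parts gives
$$\partial_z\E[\chi(z+\epsilon Q)w]=\E[\chi(z+\epsilon Q)Mw],\qquad
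M=\partial_z\ln w-\epsilon^{-1}(\dv v+v\cdot\nabla_\xi\ln w).$$
To justify this near $\Lambda=0$, replace the denominator of $v$ by $\Lambda+s$, let $s\downarrow0$, and use \eqref{eq-neg} for domination. Taking $\chi=1$ shows that $\E[Mw]=0$. Since $|M|\le C(1+|Q|)/(\epsilon\Lambda)$, the Cauchy--Schwarz inequality and \eqref{eq-neg} give $\E[M^2w]\le C/\epsilon^2$.

Now restore the row indices. Given $X=z$, the $M_i$ are independent and centered, with variances at most $C/\epsilon^2$. For smooth compactly supported $\chi:\R^N\to[0,1]$, the derivative of $\E[\chi(X')\mid X=z]$ in a unit direction $a$ is $\E[\chi(X')\sum_ia_iM_i\mid X=z]$. This is at most $C/\epsilon$ in absolute value. Hence the conditional laws at $z$ and $z'$ are within total variation $C\|z-z'\|_2/\epsilon$.
\end{proof}

The next lemma shows that the two choices lead to different outcomes with noticeable probability, for a constant fraction of the values of $\xi$.

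\begin{lemma}
\label{lm-4}
There is a $c_0>0$ such that, for Borel sets $A,A'$ with $u=\PP(X\in A)$ and $\bar u\ge e^{-c_0k}$, the variable $D=\PP(\one_A(X)\ne\one_{A'}(X')\mid\xi)$ satisfies
$$\PP\big(D\ge c_0\epsilon k^{-1/2}I(u)\big)\ge c_0.$$
\end{lemma}
\begin{proof}
Put $d=c_0\epsilon k^{-1/2}I(u)$ and $\Xi=\{D\ge d\}$, and suppose that $\PP(\Xi)<c_0$. Let
$$B=\{z:\PP(\Xi\mid X=z)>1/6\}.$$
If $\PP(X\in B)\ge e^{-k}$, then Lemma \ref{lm-2}(2) and the Cauchy--Schwarz inequality give
$$\PP(X\in B)/6\le\E[\one_\Xi\,\PP(X\in B\mid\xi)]\le C\sqrt{c_0}\,\PP(X\in B).$$
This is false for small $c_0$. So $\PP(X\in B)<e^{-k}$.

Let $f(z)=\PP(X'\in A'\mid X=z)$. Consider the event that $\Xi$ fails and $\one_A(X)\ne\one_{A'}(X')$. Its probability is at most $d$. Given $X=z$, its probability is at least $1/6$ whenever $z\notin B$ and $|\one_A(z)-f(z)|\ge1/3$. Therefore
$$\PP(|\one_A(X)-f(X)|\ge1/3)\le6d+e^{-k}.$$
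Let $X^\circ$ be $X$ with $R$ in place of $\widetilde R$, and put $s=6d+e^{-k}+\tau$. Then
$$\PP(f(X^\circ)\ge2/3)\ge u-s,\qquad\PP(f(X^\circ)>1/3)\le u+s.$$
We have $c\bar u\le I(u)\le C\sqrt k\,\bar u$. So $s\le7d\le\bar u/2$ when $c_0$ is small and $k$ is large.

By Lemma \ref{lm-3}, the set $\{f>1/3\}$ contains the $c\epsilon$-neighborhood of $\{f\ge2/3\}$. Applying (F2) to $X^\circ$ gives
$$c\epsilon k^{-1/2}\le\Phi^{-1}(u+s)-\Phi^{-1}(u-s)\le4s/I(u)\le28c_0\epsilon k^{-1/2}.$$
The middle inequality uses $I\ge I(u)/2$ on $[u-s,u+s]$, which follows from concavity. The constant on the left does not depend on $c_0$, so this is a contradiction for small $c_0$.
\end{proof}

We now compare the gain from Lemma \ref{lm-4} with the fluctuation from Lemma \ref{lm-2}. For a small constant $\kappa>0$, put
$$T=\kappa\epsilon\sqrt k,\qquad K=\lfloor k/\ell\rfloor,\qquad\omega=e^{-2T^2},\qquad
\Gamma_t(u)=\frac{1}{1+e^{-T(\Phi^{-1}(u)-t)}},$$
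with $\Gamma_t(0)=0$ and $\Gamma_t(1)=1$. After $\kappa$ is fixed, the constant in $C_2$ is chosen so that $T$ is large and $K\le e^{T^2}$. For a nonnegative random variable $H$, write $\|H\|_{-1}=1/\E[1/H]$. The reverse Minkowski inequality states that $\|H+H'\|_{-1}\ge\|H\|_{-1}+\|H'\|_{-1}$.

\begin{lemma}
\label{lm-5}
Let $\kappa$ be sufficiently small. For Borel sets $A_0,A_1$, put $u_0=\PP(X\in A_0)$, $u_1=\PP(X'\in A_1)$ and $h=\PP(X\in A_0\text{ or }X'\in A_1\mid\xi)$. If $t$ and $t'=t+3T/K$ lie in $[-T,2T]$, then
$$\|\Gamma_{t'}(h)\|_{-1}+\omega\ge\tfrac12\big(\Gamma_t(u_0)+\Gamma_t(u_1)\big).$$
\end{lemma}
\begin{proof}
The constants in this proof do not depend on $\kappa$. Let $p_0,p_1$ be the probabilities of the two events given $\xi$. Write $u_s=\Phi(\psi_s)$, $p_s=\Phi(\Psi_s)$ and $h=\Phi(\Psi)$, so that $\Psi\ge\max\{\Psi_0,\Psi_1\}$. By symmetry, assume $\psi_0\ge\psi_1$. Put $\alpha=T^2/k=\kappa^2\epsilon^2$. By \eqref{eq-mgf}, there is a constant $L$ such that $T(t'-t)\le L\alpha$ and
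\begin{equation}
\label{eq-fl}
\E e^{\pm T(\Psi_s-\psi_s)}\le e^{L\alpha}\qquad\text{whenever }|\psi_s|\le6T.
\end{equation}
We take $\kappa$ so small that $8L\alpha\le1$.

If $\psi_0<-5T$, the right side of the claim is at most $e^{-4T^2}\le\omega$. If $\psi_0>5T$, shrink $A_0$ until $\psi_0=5T$, which only decreases $h$. Then \eqref{eq-fl} gives $\E e^{-T(\Psi-t')}\le2e^{-3T^2}\le\omega$, so $\|\Gamma_{t'}(h)\|_{-1}\ge1-\omega$. The claim holds in both cases.

Now let $|\psi_0|\le5T$. It suffices to prove
\begin{equation}
\label{eq-key}
\E e^{-T\Psi}\le\frac{2e^{-L\alpha}}{e^{T\psi_0}+e^{T\psi_1}}.
\end{equation}
Indeed, let $v$ be the average of $e^{T(\psi_0-t)}$ and $e^{T(\psi_1-t)}$. Then \eqref{eq-key} gives $\|\Gamma_{t'}(h)\|_{-1}\ge v/(1+v)$, and the claim follows from the concavity of $v/(1+v)$.

Suppose first that $T(\psi_0-\psi_1)\ge8L\alpha$. Since $2/(1+e^{-s})\ge e^{s/4}$ on $[0,1]$, the right side of \eqref{eq-key} is at least $e^{-T\psi_0+L\alpha}$. So \eqref{eq-key} follows from $\Psi\ge\Psi_0$ and \eqref{eq-fl}.

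Suppose next that $T(\psi_0-\psi_1)<8L\alpha$. Then \eqref{eq-fl} applies for $s=0,1$. Markov's inequality for $\cosh(T(\Psi_s-\psi_s))-1$ gives $\PP(|\Psi_s-\psi_s|>1/T)\le C\alpha$. Also $\bar u_0\ge\Phi(-5T)\ge e^{-c_0k}$ for small $\kappa$. By Lemma \ref{lm-4}, applied to $A_0$ and $A_1$, the event
$$\Omega=\big\{D\ge c_0\epsilon k^{-1/2}\varphi(\psi_0),\ \ |\Psi_s-\psi_s|\le1/T\text{ for }s=0,1\big\}$$
has probability at least $c_0/2$ for small $\kappa$.

We have $h=(p_0+p_1+D)/2\ge\min\{p_0,p_1\}+D/2$. Moreover $\varphi\le C\varphi(\psi_0)$ within distance $3/T$ of $\psi_0$, and $\epsilon k^{-1/2}\le1/T$. It follows that $\Psi\ge\min\{\Psi_0,\Psi_1\}+c\epsilon k^{-1/2}$ on $\Omega$. Averaging with $\Psi\ge\max\{\Psi_0,\Psi_1\}$, we obtain everywhere
$$\Psi\ge\overline\Psi+c\epsilon k^{-1/2}\one_\Omega,\qquad\overline\Psi=(\Psi_0+\Psi_1)/2.$$
By \eqref{eq-fl} and the Cauchy--Schwarz inequality, $\E e^{-T\overline\Psi}\le e^{-T\psi_0}(1+C\alpha)$. On $\Omega$ we have $e^{-T\overline\Psi}\ge e^{-T\psi_0-1}$. Since $T\epsilon k^{-1/2}=\alpha/\kappa\le1$,
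$$\E e^{-T\Psi}\le\E\big[e^{-T\overline\Psi}(1-c(\alpha/\kappa)\one_\Omega)\big]\le e^{-T\psi_0}(1+C\alpha-c\alpha/\kappa).$$
For small $\kappa$ this is at most $e^{-T\psi_0-L\alpha}$, which implies \eqref{eq-key}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-1}]
We show that $\err(x)>e^{-T^2/4}$ implies $\rob(x)\le e^{-T^2/4}$.

Form disjoint sets $J_1,\dots,J_K$, each a union of $\ell$ blocks. At least $k$ blocks remain unused. The set $S(x,\epsilon)$ is a product of intervals with lengths in $[\epsilon,2\epsilon]$. For $y\in S(x,\epsilon)$, let $y^*$ be obtained by shifting each coordinate cyclically by half the length of its interval. Then $\epsilon/2\le|y_j^*-y_j|\le\epsilon$. For $s\in\{0,1\}^K$, let $y^s$ agree with $y^*$ on each $J_b$ with $s_b=1$, and with $y$ elsewhere. If $y$ is uniform, so is every $y^s$. We can therefore fix $y$ such that the probability of an error at $y^s$, averaged over $s$, is at least $\err(x)$.

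The noise entering the first layer at $y^s$ is
$$(\Delta\circ U)y^s=R+\sum_{b=1}^K(P^b+s_b\epsilon Q^b),$$
where $R$ comes from the unused blocks, and
$$P^b_i=\sum_{j\in J_b}\Delta_{ij}y_jU_{ij},\qquad Q^b_i=\sum_{j\in J_b}\Delta_{ij}\frac{y_j^*-y_j}{\epsilon}U_{ij}.$$
For every block $J$ and every $y'\in S(x,\epsilon)$, the norm $\|(\Delta_i\circ y')_J\|_2$ lies in $[\lambda-\epsilon,1]\subset[\lambda/2,1]$. Hence Lemma \ref{lm-1} applies to each $R_i$. The coefficients of $Q_i^b$ lie in $[-1,1]$, and their squares sum to at least $\ell\lambda^2/4\ge8$. So each pair $(P^b,Q^b)$ satisfies the assumptions made before Lemma \ref{lm-2}.

An error at $y^s$ means that the noise lies in a certain Borel set $E_s$. Replace $R$ by $\widetilde R$, and call the resulting noise $X^s$. This changes the probability of any event by at most $\tau$. Let $\xi^b$ denote the columns of $U$ in $J_b$. For $0\le j\le K$ and $\sigma=(s_{j+1},\dots,s_K)$, define
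$$h_j(\sigma)=\PP\big(X^s\in E_s\text{ for some }s_1,\dots,s_j\mid\xi^1,\dots,\xi^j\big),$$
$$H_j(\sigma)=\Gamma_{t_j}(h_j(\sigma))+j\omega,\qquad t_j=-T+3Tj/K.$$

Let $j\ge1$ and fix $\xi^1,\dots,\xi^{j-1}$. Put $Z=\widetilde R+\sum_{b>j}(P^b+s_b\epsilon Q^b)$. The events defining $h_{j-1}(0,\sigma)$ and $h_{j-1}(1,\sigma)$ then have the forms $\{Z+P^j\in A_0\}$ and $\{Z+P^j+\epsilon Q^j\in A_1\}$. Their union is the event defining $h_j(\sigma)$. By Lemma \ref{lm-5} and the reverse Minkowski inequality,
$$\big(\E_{\xi^j}[1/H_j(\sigma)]\big)^{-1}\ge\tfrac12\big(H_{j-1}(0,\sigma)+H_{j-1}(1,\sigma)\big).$$
Take $\|\cdot\|_{-1}$ over $\xi^1,\dots,\xi^{j-1}$ and apply the reverse Minkowski inequality again. Induction on $j$ gives
\begin{equation}
\label{eq-ten}
\|\Gamma_{2T}(h_K)+K\omega\|_{-1}\ge2^{-K}\sum_s\Gamma_{-T}(h_0(s)).
\end{equation}

The average of $h_0(s)$ is at least $\err(x)-\tau\ge2e^{-T^2/2}$. So at least a fraction $e^{-T^2/2}$ of the $s$ satisfy $h_0(s)\ge e^{-T^2/2}\ge\Phi(-T)$. The right side of \eqref{eq-ten} is therefore at least $e^{-T^2/2}/2$. On the event $h_K\le\Phi(T)$ we have $\Gamma_{2T}(h_K)+K\omega\le2e^{-T^2}$. Markov's inequality for the reciprocal gives $\PP(h_K\le\Phi(T))\le4e^{-T^2/2}$. Since every $y^s$ lies in $S(x,\epsilon)$,
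$$\rob(x)\le\E(1-h_K)+\tau\le4e^{-T^2/2}+\Phi(-T)+\tau\le e^{-T^2/4}.\qedhere$$
\end{proof}

\subsection{Proofs of Theorems \ref{th-2} and \ref{th-3}}
\label{sec-p2}

By Lemma \ref{lm-spread}(1), Theorem \ref{th-1} applies with $k=\lfloor\theta n/4\rfloor$ and $r_i=r=\gamma\sqrt{5/\theta}$. To bound $\rob(x)$, it thus suffices to show $\err(x)>\delta$. For $y\in S(x,\epsilon)$, the coordinates of $\gamma Uy/r$ are independent and satisfy Lemma \ref{lm-1}.

\begin{proof}[Proof of Theorem \ref{th-2}]
Call the constants of the statement $c_*,C_*$, and put $\beta=e^{-c_*\epsilon^2n}$, which is at most $1/e$ by $C_1$. Rescale so that $r=1$. Fix a sample $x$. By $C_3$, some sample $x'$ with $l_{x'}\ne l_x$ is classified correctly with probability at least $\beta$. Let $A\subset\R^N$ be the set on which $\G$ gives label $l_{x'}$.

By (F2) and $C_1$, we have $\|\gamma Ux'\|_2\le C\sqrt{c_*}\,\epsilon n$ except with probability $\beta^2\le\beta/2$. By (F1), the density of $\gamma Ux'$ is at most $(C/\sqrt n)^N$. So the part $A'$ of $A$ within distance $C\sqrt{c_*}\,\epsilon n$ of $W_1x'$ has volume at least $(\beta/2)(c\sqrt n)^N$.

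For at least half of the $y\in S(x,\epsilon)$ we have $\|W_1(y-x')\|_2\le2\rho$. For these $y$, condition $C_2$ places $A'$ within distance $C(\sqrt{c_*}+1/C_*)\epsilon n$ of $W_1y$. When $c_*$ is small and $C_*$ is large, this distance is within the range of \eqref{eq-low}. Multiplying the lower bounds for the $N$ densities and integrating over $A'$ gives
$$\err(x)\ge\frac\beta4\,c^N\exp\big(-C(c_*+C_*^{-2})\epsilon^2n\big)\ge\frac14\exp\big(-C'(c_*+C_*^{-2})\epsilon^2n\big).$$
This exceeds $\delta$ for small $c_*$ and large $C_*$. Hence $\rob(x)\le\delta\le\beta$ for every sample.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-3}]
Constants may now depend on all the fixed numbers. Let $u$ be the difference of two rows of $W_2$. Put $\zeta=\gamma Uy$ and $\sigma=\gamma\sqrt n=t/\sqrt{n_1}$. For any $z\in\R^{n_1}$,
$$|\Relu(z_i+\zeta_i)-\Relu(z_i)-\one_{z_i>0}\zeta_i|\le(|\zeta_i|-|z_i|)_+.$$
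The $\zeta_i$ are independent and centered, with variances at most $\sigma^2$ and $\PP(|\zeta_i|>s)\le2e^{-s^2/(2\sigma^2)}$. By $C_2$,
\begin{equation}
\label{eq-lin}
\E_U|u\cdot(\Relu(z+\zeta)-\Relu(z))|\le B\sigma\sqrt{n_1}+2B\int_0^\infty\#\{i:|z_i|\le s\}\,e^{-s^2/(2\sigma^2)}\,ds.
\end{equation}
For $y=x$ and $z=W_1x+b_1$, condition $C_4$ bounds the right side by $C(t+t^2)$. This proves the first claim.

Now let $u$ be row $l$ minus row $l_x$ of $W_2$, for some $l\ne l_x$. For $y\in S(x,\epsilon)$ and $z=W_1y+b_1$, put
$$v_i=\frac{2AB}{\eta n_1}\,{\rm sign}(u_i)\,\one_{z_i>b}.$$
Then $\|v\|_2\le C/\sqrt{n_1}$, and $|v_i|\le b/2$ since $n_1$ is large. By $C_1$--$C_3$, output $l$ exceeds output $l_x$ by at least $A$ at the pre-activation $z+v$. Since $|z_i+v_i|\ge|z_i|/2$, condition $C_4$ bounds the average over $y$ of \eqref{eq-lin}, taken at $z+v$, by $Ct$. For small $t$, the pre-activation $z+v+\zeta$ therefore produces an error with probability at least $3/4$ over $(U,y)$. For at least half of the $y$, it does so with probability at least $1/2$ over $U$.

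For such a $y$, replace $\zeta/r$ by $\widetilde R$ and remove the shift $v/r$ using Lemma \ref{lm-2}(1). Since $\|v\|_2/(r\sqrt k)\le C/t$ and $1/2-\tau\ge\Phi(-1)$, we obtain
$$\err(x)\ge\tfrac12\big(\Phi(-1-C/t)-\tau\big).$$
This exceeds $\delta$ when $t\sqrt n$ is at least a large constant.
\end{proof}

\subsection{Proof of Proposition \ref{pr-1}}
\label{sec-p3}

\begin{proof}
Take $\gamma=1$, and let $\one$ be the vector of ones.

(1) Let $n_1=1$, $W_1=0$ and $x=\one/2$. Let $\G$ give the correct label exactly when $z\le2\epsilon n$. The first bound in \eqref{eq-low} gives $\err(x)\ge e^{-C\epsilon^2n}$. Since $|U(y-x)|\le\epsilon n$, we have $\rob(x)\ge\PP(Ux\le\epsilon n)\ge1-e^{-2\epsilon^2n}$.

(2) Let $x=\one/2$. Let $W_1$ be $M$ times the identity matrix, followed by a zero row. From $z=(W_1+U)y$ compute $\hat y=(z_1,\dots,z_n)/M$, so that $\|\hat y-y\|_1\le n^2/M$. Let $\G$ give the correct label exactly when $|z_{n+1}-v\cdot\hat y|\le n^2/M$ for some $v\in\{\pm1\}^n$ with $v_1=1$. If $U_{n+1,1}=1$, every $y$ receives the correct label. If $U_{n+1,1}=-1$, almost every $y$ is misclassified once $M$ is large. So $\rob(x)\ge1/2$, and $\err(x)\to1/2$ as $M\to\infty$.

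(3) Take two equally likely samples $\one/4$ and $3\cdot\one/4$ with different labels. Let $W_1=0$, so that $\rho=0$. Put $a=\sqrt{nn_1/3}$, and let $\G$ test whether $\|z\|_2>a/2$. By Chebyshev's inequality and the usual bound on the operator norm of a random matrix \cite[Theorem 4.4.5]{Ve}, with probability at least $0.9$ we have
$$0.9a\le\|U\one\|_2\le1.1a,\qquad\|U\|_{\rm op}\le C'(\sqrt n+\sqrt{n_1}).$$
An input perturbation then changes $\|z\|_2$ by at most $C'\epsilon\sqrt n(\sqrt n+\sqrt{n_1})<0.1a$. So both samples are classified robustly. The mean accuracy is also at least $0.9$, which gives $C_3$.
\end{proof}

\section{Conclusion}

For random perturbations of a dense first layer, robustness is lost before accuracy, whatever the later layers are. Once errors near a sample are more frequent than $e^{-c\epsilon^2k}$, almost every network in the box has an adversarial sample there. Adversarial parameters then fill nearly the whole box for as long as errors remain rare. An accuracy test is therefore weak evidence that a noisy copy of a robust network is still robust.

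We do not know the correct law for shared weights, or whether the restriction $n_1\le e^{ck}$ is needed.

\end{document}
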